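# An exponential separation of Residual and Feedforward Neural Networks for Kolmogorov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggenstos and Salimova [2] proved approximation results for Kolmogorov partial differential equations (PDEs) in which residual neural networks (ResNets) may use any continuous activation function. Their feedforward counterparts assume that the identity can be represented. We ask whether there is an activation function for which the shortcuts decide whether the curse of dimensionality occurs, and we show that there is. We construct one continuous periodic activation function and a family of heat equations whose solutions are bounded by 1 and have polynomially growing Lipschitz constants. ResNets approximate these solutions uniformly on $[0,1]^d$ to accuracy $\varepsilon$ with a number of parameters polynomial in $d$ and $1/\varepsilon$. In contrast, the best $L^1$-error of feedforward networks with $2^d$ neurons tends to 1, with no restriction on depth or weights. The proof shows that a sufficiently rough activation function makes each feedforward layer act as a noisy channel, whose errors a ResNet can correct through its shortcuts.

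**Contents.** Notation · 1 Introduction · 2 Feedforward neural networks (FNNs) with a rough activation function · 3 Residual networks (ResNets) · 4 ResNet and FNN approximations for Kolmogorov PDEs · 5 Conclusion · References

## Notation

**Notation 0.1 (Numbers and vectors).** For $t\in\mathbb R$ and $R\ge0$ we write $t^+=\max\{t,0\}$, $|t|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$, and $\operatorname{cl}_R(t)=\max\{-R,\min\{R,t\}\}$. We set $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $\mathbb R^0=\{0\}$. Lipschitz constants refer to $\|\cdot\|_\infty$. The map $\mathcal M_a$ applies $a\colon\mathbb R\to\mathbb R$ to each coordinate.

**Notation 0.2 (Constants).** The letter $C$ denotes absolute constants, and $C_a$ constants depending only on $a$. Their values may change between occurrences.

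**Notation 0.3 (Total variation).** We write $\operatorname{TV}(X,Y)=\sup_A|\mathbb P(X\in A)-\mathbb P(Y\in A)|$. A *fair sign* is uniformly distributed on $\{-1,1\}$.

We use three standard facts.

- **(F1)** The average of $K$ independent $[-1,1]$-valued random variables exceeds its mean by more than $\delta$ with probability at most $e^{-K\delta^2/2}$ (Hoeffding [6]).
- **(F2)** The points of $\mathbb R^p$ have at most $(H+1)^p$ membership patterns in $H$ given closed half-spaces.
- **(F3)** For continuous nonpolynomial $a$, networks with one hidden layer approximate every continuous function uniformly on compact sets (Leshno et al. [10]).

## 1 Introduction

Residual neural networks (ResNets), due to He et al. [5], differ from feedforward neural networks (FNNs) by linear shortcuts which bypass the activation function. The shortcuts are convenient in proofs that networks avoid the curse of dimensionality (CoD), meaning that polynomially many parameters in the dimension $d$ and the reciprocal accuracy $1/\varepsilon$ suffice. The FNN results for Kolmogorov PDEs in [1, 7] assume an FNN representation of the identity. Baggenstos and Salimova [2] dispense with this assumption by using ResNets, and Mukhammadiev and Salimova [15] do so for semilinear heat equations. This raises the question whether the shortcuts only simplify the proofs:

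> Is there a continuous activation function for which ResNets approximate some family of bounded, polynomially Lipschitz functions without the CoD, while FNNs cannot?

Our main result, Proposition 4.2 below, answers this affirmatively for a family of solutions of heat equations. FNNs with $2^d$ neurons, of any depth and with arbitrary real weights, asymptotically do no better than the zero function.

The closest earlier result we know is by Kong et al. [9], for the discontinuous Heaviside activation. There, plain networks need at least of order $1/\varepsilon$ neurons to approximate the square function, while a polylogarithmic number suffices with skip connections. Both bounds are polynomial, so this gap does not concern the CoD. Other comparisons fix the width or ask for exact representation, see, e.g., [11, 14], and the CoD lower bounds in [3, 4] restrict the depth. To our knowledge, no superpolynomial separation of ResNets from unrestricted FNNs at constant accuracy was known for polynomially Lipschitz targets.

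The activation function is built for this purpose, like that of Maiorov and Pinkus [13]. It has to be unusual: Lemma 3.4 excludes every activation function with a nonzero derivative at some point, and every sigmoidal one. Moreover, superpolynomial lower bounds for explicit Lipschitz targets meet barriers from circuit complexity [17]. Our targets instead read a random table stored in the activation function.

The proof has three ingredients.

1. We take a random series whose terms have slowly decreasing amplitudes and very rapidly decreasing length scales. For almost every such function, *every* FNN is close in total variation to a network with small integer states and independent noise in each layer. Maass and Orponen [12] showed that external noise makes analog computation essentially finite. Here the network is deterministic and its weights may depend on the activation function, so the presence of noise must itself be proved.
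2. ResNets attain exponential precision with any bounded nonconstant continuous activation function. They repeatedly magnify and correct their current error, as in the feedback scheme of Schalkwijk and Kailath [16].
3. A ResNet can therefore address exponentially many sparse table entries. A neuron of an FNN effectively sees at most one entry, and a counting argument gives the lower bound.

Section 2 constructs the activation function and analyses FNNs. Section 3 treats ResNets. Section 4 combines the two, and Section 5 discusses the scope of the result.

## 2 Feedforward neural networks (FNNs) with a rough activation function

We use the network model of [2, Section 2].

**Definition 2.1 (FNNs).** An FNN $\theta$ with $L\ge0$ hidden layers is a list of affine maps $A_k\colon\mathbb R^{l_{k-1}}\to\mathbb R^{l_k}$, $1\le k\le L+1$. Its realization is
$$\mathcal R_a\theta=A_{L+1}\circ\mathcal M_a\circ A_L\circ\dots\circ\mathcal M_a\circ A_1 .$$
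Its complexity is $\mathcal P(\theta)=\sum_kl_k(l_{k-1}+1)$. Its number of hidden neurons is $\mathcal H(\theta)=l_1+\dots+l_L\le\mathcal P(\theta)$.

**Definition 2.2 (The activation function).** Let $r_k=2^{-k^4}$. For $j\ge2$ and $2^j\le k<2^{j+1}$ let $h_k=4^{-j}$. Thus, for $k\ge4$,
$$r_k\le2^{-k^3}r_{k-1},\qquad k^{-2}\le h_k\le4k^{-2},\qquad \textstyle\sum_{j\ge4}h_j=\frac12. \tag{2.1}$$

For $k\ge4$ the intervals $[mr_k,(m+1)r_k)$, $m\in\mathbb Z$, considered modulo 1, are the *$k$-cells*. A $k$-cell is *free* if neither endpoint lies in $r_{k-1}\mathbb Z$. A *seed* $\sigma$ assigns a sign to each free cell of each level. Probabilities on seeds refer to independent fair signs.

Given a seed, put $a_3=0$ and $a_k=a_{k-1}+h_k\chi_k$. Here $\chi_k\colon\mathbb R\to\{-1,1\}$ is constant on $k$-cells and is defined as follows.

- On a free cell $I$ it equals $\sigma(I)$.
- On the two cells adjacent to $t\in r_{k-1}\mathbb Z$ it equals $1$ on the left and $-1$ on the right if $a_{k-1}(t)\ge a_{k-1}(t-)$. Otherwise these two signs are reversed.

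The activation function is the 1-periodic function $a=\lim_{k\to\infty}a_k$. Note that $|a|,|a_k|\le\frac12$.

The second rule closes the jumps left by earlier levels.

**Lemma 2.3.** *If $k\ge4$ and $|s-t|_{\mathbb T}\le r_k$, then $|a_k(s)-a_k(t)|\le6h_k$ and $|a(s)-a(t)|\le14/k$. In particular, $a$ is continuous.*

*Proof.* Let $J_k$ be the largest absolute jump of $a_k$. Then $J_3=0$ and $J_k\le\max\{2h_k,J_{k-1}-2h_k\}$. Suppose $J_{2^j-1}\le8\cdot4^{-j}$. Then $J_k\le6h_k$ for $2^j\le k<2^{j+1}$. This range has at least four levels, so $J_{2^{j+1}-1}\le2\cdot4^{-j}=8\cdot4^{-j-1}$. By induction $J_k\le6h_k$ for all $k\ge4$. The first claim follows because $s,t$ lie in equal or adjacent $k$-cells. The second follows from $6h_k+2\sum_{j>k}h_j\le14/k$. $\square$

The next definition says that a sign $\chi_n(z_i)$ cannot be predicted from earlier signs along arithmetic progressions.

**Definition 2.4 (Generic seeds).** Let $n\ge4$, $i\le N\le n$, and $K_n=4^{n^2}$. For $z\in\mathbb R^N$ let $\operatorname{past}_{n,i}(z)$ be the list of the signs $\chi_k(z_j)$, $k\ge4$, $j\le N$, for which $(k,j)$ precedes $(n,i)$ lexicographically.

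A progression $z^m=\alpha+m\beta\in\mathbb R^N$, $0\le m<K_n$, is *$(n,i)$-separated* if the $n$-cells of the points $z_i^m$ are free, are pairwise distinct, and contain no $z_j^{m'}$ with $j<i$ and $0\le m'<K_n$.

A seed is *generic* if $a$ is nonconstant and, for all sufficiently large $n$,
$$\frac1{K_n}\sum_{m=0}^{K_n-1}\chi_n(z_i^m)\,F\big(\operatorname{past}_{n,i}(z^m)\big)\le2^{-n} \tag{2.2}$$
holds for all $i\le N\le n$, all $(n,i)$-separated progressions, and all $\{-1,1\}$-valued functions $F$.

**Lemma 2.5.** *Almost every seed is generic.*

*Proof.* Fix $n,N,i$ and write $K=K_n$. Separation and the sum in (2.2) depend on the progression only through the $n$-cells of the points $z_j^m$. We may take $\alpha_j,\beta_j\in[0,1)$. For each $j$ these cells are determined by the membership of $(\alpha_j,\beta_j)$ in $K^2/r_n$ half-planes. By (F2) there are at most $2^{Cn^5}$ configurations of cells. There are at most $2^{2^{n^2}}$ functions $F$.

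Fix a separated configuration and $F$. Condition on all signs of the seed except those of the $K$ cells of level $n$ containing the points $z_i^m$. This determines all the pasts, so the summands in (2.2) are independent fair signs. By (F1), the probability of some violation at level $n$ is at most
$$n^2\,2^{Cn^5}\,2^{2^{n^2}}\exp\big(-\tfrac12\,4^{n^2-n}\big).$$
This is summable, and the Borel–Cantelli lemma applies.

Finally, $1/3$ and $2/3$ lie in distinct free cells at every level. Hence $a(1/3)-a(2/3)$ is a series of independent fair signs with infinitely many nonzero coefficients. Its law has no atom, so $a$ is almost surely nonconstant. $\square$

**Definition 2.6 (Signals, noises, and digital layers).** Fix an integer $M\ge4$, called the *resolution*, and let $p\le M$.

- A *signal* is a vector $y\in\mathbb Z^p$ with $\|y\|_\infty\le M^2$.
- A *noise* is a random vector $\zeta$ in $\mathbb R^p$ such that, for all $l\le p$ and $t\in\mathbb R$,
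$$\mathbb E|\zeta_l|\le M^2,\qquad \operatorname{TV}(\zeta+te_l,\zeta)\le M|t|^{1/4}.$$
- A *digital layer* is a map each of whose components is either $0$ or of the form $x\mapsto a_M(\langle w,x\rangle+b)/h_M$.

The values of a digital layer are signals, because $h_k/h_M\in\mathbb N$ for $4\le k\le M$. The sum $X$ of a signal and a noise satisfies $\mathbb E\|X\|_1\le2M^3$.

**Lemma 2.7.** *Let $X$ be the sum of a signal and a noise, let $g(x)=\langle w,x\rangle+b$, and let $\vartheta\in(0,1]$ and $\lambda,t>0$.*

*i) If $t\le\vartheta\min\{\lambda,\|w\|_\infty\}$, then $\mathbb P(\operatorname{dist}(g(X),\lambda\mathbb Z)\le t)\le3M\vartheta^{1/5}$.*

*ii) If $t\le\vartheta$ and $t\le\vartheta\max\{\|w\|_\infty,|b|_{\mathbb T}\}$, then $\mathbb P(|g(X)|_{\mathbb T}\le t)\le4M^3\vartheta^{1/10}$.*

*Proof.* For i) let $m=\lceil\vartheta^{-1/5}\rceil$, so that $3m\vartheta\le6\vartheta^{4/5}$. If $3m\vartheta>1$, the asserted bound exceeds 1. Otherwise $3mt\le\lambda$, and the sets
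$$B_j=\{x:\operatorname{dist}(g(x)+3jt,\lambda\mathbb Z)\le t\},\qquad0\le j<m,$$
are disjoint. Choose $l$ with $|w_l|=\|w\|_\infty$. Each $B_j$ is a translate of $B_0$ along $e_l$ by at most $3m\vartheta$. Therefore
$$\mathbb P(X\in B_0)\le 1/m+M(3m\vartheta)^{1/4}\le3M\vartheta^{1/5}.$$

For ii) we may assume $\vartheta\le\frac12$. If $\|w\|_\infty\ge t\vartheta^{-1/2}$, apply i) with $\lambda=1$ and with $\vartheta^{1/2}$ in place of $\vartheta$. Otherwise $|b|_{\mathbb T}\ge t/\vartheta$. The event then implies $|\langle w,X\rangle|\ge t/(2\vartheta)$, hence $\|X\|_1\ge\frac12\vartheta^{-1/2}$. Markov's inequality gives the claim. $\square$

The following proposition is the central step of the article. Since the weights are arbitrary, it must cover neurons which are almost constant and pairs of neurons which almost coincide. The next layer may magnify their small fluctuations by any factor.

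**Proposition 2.8 (One layer).** *Let the seed be generic and let $M$ be sufficiently large, depending only on the seed. Let $p\le M$ and $N\le M^{1/100}$, and let $z\colon\mathbb R^p\to\mathbb R^N$ be affine. Then there are $p'\le N$, a digital layer $D\colon\mathbb R^p\to\mathbb Z^{p'}$, a noise $\zeta'$ in $\mathbb R^{p'}$, and an affine map $\Lambda\colon\mathbb R^{p'}\to\mathbb R^N$ such that*
$$\operatorname{TV}\big(\mathcal M_a(z(X)),\ \Lambda(D(X)+\zeta')\big)\le M^{-1/12}$$
*for every sum $X$ of a signal and a noise which is independent of $\zeta'$.*

*Proof.* Write $z_i(x)=\langle w_i,x\rangle+b_i$ and $Z_i=z_i(X)$. We call $\xi_{k,i}=\chi_k(Z_i)$ the *digits*. The argument has four steps.

i) We arrange the neurons in a forest and split each output into a coarse and a fine part.

ii) We replace the digits in the fine parts by independent fair signs.

iii) We show that small shifts hardly change the joint law of the fine parts.

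iv) We use this to remove the coarse parts of almost constant and almost duplicate neurons.

**Step i):** Put $\rho(i,j)=\max\{\|w_i-w_j\|_\infty,|b_i-b_j|_{\mathbb T}\}$. Renumber the neurons successively, choosing as the $i$-th one a remaining neuron which maximizes
$$\rho_i=\min\{\|w_i\|_\infty,\rho(i,1),\dots,\rho(i,i-1)\}.$$
Then $\rho_1\ge\dots\ge\rho_N$. A neuron with $\rho_i=0$ is constant or has the same output as an earlier one. Such outputs can be restored by $\Lambda$, so we discard these neurons and assume that all $\rho_i$ are positive.

Let $k_i$ be the least integer $k>M$ with $r_{k-1}\le\rho_i$. Thus $k_1\le\dots\le k_N$. Call the position $(k,i)$ *fresh* if $k\ge k_i$. Call $i$ *active* if $k_i=M+1$. The active neurons form an initial segment $1,\dots,N_0$, and every inactive neuron satisfies $\rho_i<r_{k_i-2}$.

If $i$ is inactive and $\rho_i<\|w_i\|_\infty$, give it a *parent* $\pi(i)<i$ with $\rho(i,\pi(i))=\rho_i$. The other neurons have no parent. Define
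$$(V_i,T_i)=\begin{cases}\big(a(Z_i),\ a_M(Z_i)\big)&i\text{ active},\\ \big(a(Z_i)-a_{k_i-1}(b_i),\ a_{k_i-1}(Z_i)-a_{k_i-1}(b_i)\big)&i\text{ inactive, without parent},\\ \big(a(Z_i)-a(Z_{\pi(i)}),\ a_{k_i-1}(Z_i)-a_{k_i-1}(Z_{\pi(i)})\big)&i\text{ has a parent}.\end{cases}$$
The output $\mathcal M_a(Z)$ is an affine function of $V$, and this function does not depend on $X$. We have $V=T+S$, where
$$S_i=\sum_{k\ge k_i}h_k(\xi_{k,i}-\xi_{k,\pi(i)}). \tag{2.3}$$
Here and below, terms involving $\pi(i)$ are omitted when $i$ has no parent. All positions in (2.3) are fresh because $k_{\pi(i)}\le k_i$. The coarse part $T_i$ is a function of the digits of levels below $k_i$.

Suppose that $i$ is inactive and $1+\|X\|_1\le2^{M^3}$. Then the distance modulo 1 from $Z_i$ to $b_i$, respectively to $Z_{\pi(i)}$, is at most $\rho_i(1+\|X\|_1)\le r_{k_i-3}$. Lemma 2.3 gives
$$|T_i|\le6h_{k_i-3}+2h_{k_i-2}+2h_{k_i-1}\le40h_{k_i}.$$
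Markov's inequality therefore shows, for large $M$, that
$$\mathbb P(|T_i|>40h_{k_i})\le2^{-M}\qquad\text{for all inactive }i. \tag{2.4}$$

**Step ii):** Let $(n,i)$ be fresh, so that $n>M$ and $\rho_i\ge r_{n-1}$. Put $K=K_n$ and $\vartheta=K2^{-n^3}\le1$. Choose $l$ with $|w_{i,l}|=\|w_i\|_\infty$ and let $v=(r_n/w_{i,l})e_l$. For $0\le m<K$ we have
$$z_i(x+mv)=z_i(x)+mr_n,\qquad\operatorname{TV}(X+mv,X)\le M\vartheta^{1/4}.$$
Let $B$ be the set of all $x$ such that
$$\operatorname{dist}(z_i(x),r_{n-1}\mathbb Z)\le r_n\qquad\text{or}\qquad|z_i(x)-z_j(x)|_{\mathbb T}\le Kr_n\ \text{ for some }j<i.$$
Lemma 2.7 gives $\mathbb P(X\in B)\le4NM^3\vartheta^{1/10}$.

If none of the points $x+mv$ lies in $B$, then the progression $z(x+mv)$ is $(n,i)$-separated. Indeed, the cells of $z_i(x+mv)$ are free by the first condition, and distinct because $Kr_n\le1$. If one of them contained $z_j(x+m'v)$ with $j<i$, then $x+m'v$ would satisfy the second condition.

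We now replace $X$ by $X+mv$, average over $m$, and apply (2.2). For every $\{-1,1\}$-valued $F$ this gives
$$\mathbb E\big[\xi_{n,i}F(\operatorname{past}_{n,i}(Z))\big]\le2^{-n}+2M\vartheta^{1/4}+K\big(4NM^3\vartheta^{1/10}+M\vartheta^{1/4}\big)\le2^{1-n}.$$
The last inequality holds for large $M$, since $N\le M<n$ and hence the error terms are at most $2^{Cn^2-n^3/10}$. Taking for $F$ the sign of the conditional expectation, we obtain
$$\mathbb E\Big|\mathbb E\big[\xi_{n,i}\mid\operatorname{past}_{n,i}(Z)\big]\Big|\le2^{1-n}. \tag{2.5}$$

We pass from unpredictability to independence by a coupling, in the spirit of the next-bit argument [18]. Generate the digits in lexicographic order, each according to its conditional law given the earlier digits. At each fresh position also generate a sign $\tilde\xi_{n,i}$. Conditionally on everything generated before, let it be fair and maximally coupled with $\xi_{n,i}$. By (2.5), the two differ with probability at most $2^{-n}$. Define $\tilde S$ by (2.3) with $\tilde\xi$ in place of $\xi$. Then
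$$\operatorname{TV}(V,T+\tilde S)\le N2^{-M}. \tag{2.6}$$
Let $\mathcal F_k$ be generated by all entries of $\xi$ and $\tilde\xi$ of levels below $k$. By construction, the entries of $\tilde\xi$ of levels at least $k$ are independent fair signs, jointly independent of $\mathcal F_k$.

**Step iii):** We claim that, conditionally on $\mathcal F_{k_i}$,
$$\operatorname{TV}(\tilde S+te_i,\tilde S)\le CN^{3/2}\big(k_i^{3/2}|t|\big)^{1/4},\qquad t\in\mathbb R. \tag{2.7}$$
It suffices to treat $0<t\le k_i^{-3/2}$. Let $j_0$ be least with $2^{j_0}\ge k_i$, and expand
$$t=\sum_{j\ge j_0}2q_j4^{-j},\qquad q_j\in\mathbb N_0,\qquad q_j\le3\ \text{ for }j>j_0 .$$
Note that $q_j\le4^jt$ for every $j$.

For $j\ge j_0$ cut the range of levels $[2^j,2^{j+1})$ at $k_1,\dots,k_N$, and let $J_j$ be a longest piece. It contains at least $2^j/(N+1)$ levels. For each neuron $m$, either all or none of the positions $(k,m)$, $k\in J_j$, are fresh. In the first case put $Y_{j,m}=\sum_{k\in J_j}\tilde\xi_{k,m}$. The levels in $J_j$ then contribute $4^{-j}(Y_{j,m}-Y_{j,\pi(m)})$ to $\tilde S_m$. In the second case they contribute nothing.

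Add $2q_j$ to $Y_{j,m}$ for $m=i$ and for all descendants $m$ of $i$ for which $Y_{j,m}$ is defined. The changes cancel in every coordinate except the $i$-th. Doing this for all $j$ therefore changes $\tilde S$ by exactly $te_i$.

The variables $Y_{j,m}$ are independent of each other, of the remaining entries of $\tilde\xi$, and of $\mathcal F_{k_i}$. By unimodality, shifting a sum of $\ell$ fair signs by 2 changes its law in total variation by its largest point mass, which is at most $\ell^{-1/2}$. Hence the left side of (2.7) is at most
$$N\sqrt{N+1}\sum_{j\ge j_0}q_j2^{-j/2}\le CN^{3/2}\Big(k_i^{3/2}t+\sum_{j>j_0}\min\{3,4^jt\}2^{-j/2}\Big).$$
Splitting the last sum at $4^jt=1$ bounds it by $Ct^{1/4}$. This proves (2.7).

**Step iv):** Let $V^{(i)}=\tilde S+\sum_{m\le i}T_me_m$. Since $k_1\le\dots\le k_i$, the variables $T_1,\dots,T_i$ are $\mathcal F_{k_i}$-measurable. For inactive $i$ we condition on $\mathcal F_{k_i}$ and use (2.4) and (2.7) to get
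$$\operatorname{TV}(V^{(i)},V^{(i-1)})\le2^{-M}+CN^{3/2}\big(40k_i^{3/2}h_{k_i}\big)^{1/4}\le CN^{3/2}M^{-1/8}.$$
Together with (2.6) this yields, for large $M$,
$$\operatorname{TV}(V,V^{(N_0)})\le CN^{5/2}M^{-1/8}\le CM^{-1/10}\le M^{-1/12}.$$
The only coarse parts left in $V^{(N_0)}$ are $a_M(Z_i)$ for active $i$. They are $\mathcal F_{M+1}$-measurable, hence independent of $\tilde S$. The law of $\tilde S$ depends only on the forest and the numbers $k_i$, and thus not on $X$.

It remains to normalize. For active $i$ put $\lambda_i=1/h_M$ and $D_i=(a_M\circ z_i)/h_M$. For inactive $i$ put $\lambda_i=k_i^{3/2}$ and $D_i=0$. Let $\zeta'$ have the law of $(\lambda_i\tilde S_i)_i$.

For active $i$ we have $|\zeta_i'|\le M^2$. For inactive $i$ we have $\mathbb E|\zeta_i'|^2\le2k_i^3\sum_{k\ge k_i}h_k^2\le C$. In both cases $\lambda_i\ge k_i^{3/2}$ for large $M$, so (2.7) gives
$$\operatorname{TV}(\zeta'+te_i,\zeta')\le CN^{3/2}|t|^{1/4}\le M|t|^{1/4}.$$
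Thus $\zeta'$ is a noise. Let $\Lambda$ divide the coordinates by the $\lambda_i$ and then apply the affine function from Step i). $\square$

**Corollary 2.9 (FNNs are noisy digital networks).** *Let the seed and $M$ be as in Proposition 2.8. Let $\theta$ be an FNN with input dimension at most $M$, with $L$ hidden layers, and with $\mathcal H(\theta)\le M^{1/100}$. Let $\zeta_0$ be a noise in the input space.*

*Then there are an affine map $\Lambda$, digital layers $D_1,\dots,D_L$ with at most $\mathcal H(\theta)$ components in total, and noises $\zeta_1,\dots,\zeta_L$, with $\zeta_0,\dots,\zeta_L$ independent, such that for every signal $y_0$ the recursion $y_l=D_l(y_{l-1}+\zeta_{l-1})$ satisfies*
$$\operatorname{TV}\big((\mathcal R_a\theta)(y_0+\zeta_0),\ \Lambda(y_L+\zeta_L)\big)\le M^{-1/20}.$$

*Proof.* Let $\Lambda_0$ be the identity. Obtain $D_l,\zeta_l,\Lambda_l$ by applying Proposition 2.8 to $A_l\circ\Lambda_{l-1}$. Since $y_{l-1}$ is independent of $\zeta_{l-1}$, we may use the estimate conditionally on $y_{l-1}$. By induction, the output of the $l$-th hidden layer is within total variation $lM^{-1/12}$ of $\Lambda_l(y_l+\zeta_l)$. Take $\Lambda=A_{L+1}\circ\Lambda_L$ and use $L\le M^{1/100}$. $\square$

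## 3 Residual networks (ResNets)

The results of this section do not use the particular function of Definition 2.2.

**Definition 3.1 (ResNets and circuits).** As in [2, Definitions 3.1 and 3.2], a ResNet is a list $\Theta=(\Gamma_1,\theta_1,\dots,\Gamma_n,\theta_n)$ of matrices $\Gamma_i\in\mathbb R^{d_i\times d_{i-1}}$ and FNNs $\theta_i$ from $\mathbb R^{d_{i-1}}$ to $\mathbb R^{d_i}$. Its realization $\mathscr R_a\Theta$ maps $x_0$ to $x_n$, where
$$x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1}).$$
Its complexity is $\mathscr P(\Theta)=\sum_i(\mathcal P(\theta_i)+d_id_{i-1})$.

An *$a$-circuit* is a sequence of gates, each applying $a$ to an affine combination of the inputs and the earlier gates. Its output is an affine combination of the inputs and all gates. For $a(t)=t^+$ we speak of a *ReLU circuit*.

A scalar-valued ResNet $\Theta$ is an $a$-circuit with at most $\mathscr P(\Theta)$ gates. Conversely, an $a$-circuit with $d$ inputs and $n$ gates is realized by a ResNet of complexity at most $C(n+d)^3$. To see this, embed the input in $\mathbb R^{d+n}$. Then let the $i$-th of $n$ blocks with identity shortcut write gate $i$ into coordinate $d+i$, and finish with an affine block.

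**Lemma 3.2 (Error feedback).** *Let $a$ be bounded, continuous, and nonconstant. For every $n\in\mathbb N$ there is a ResNet $\Theta$ with $\mathscr P(\Theta)\le C_an$ and $|(\mathscr R_a\Theta)(x)-x^+|\le2^{-n}$ for $|x|\le1$.*

*Proof.* Call $(x,u,v)\in\mathbb R^3$ *admissible* if $|u-\operatorname{cl}_8(x)|\le1$ and $|v-x^+|\le1$. We construct one block which doubles $x$ and preserves admissibility.

By (F3) there is a network $G$ with one hidden layer such that $|G(t)-t|\le\frac18$ on $[-9,9]$. Since $a$ is bounded, the vector
$$g=(g_1,g_2,g_3,g_4)=(G(u),G(x),G(v),G(v-x))$$
always lies in a fixed compact cube. For an admissible state we have $|g_1-\operatorname{cl}_8(x)|\le\frac98$. We can therefore estimate the pair $(\operatorname{cl}_8(2x),\,2(x^+-v))$ within $\frac12$ in each coordinate, as follows.

- If $g_1\ge\frac{11}2$, then $x\ge4$ and $|v-x|\le1$. Use $(8,-2g_4)$.
- If $g_1\le-\frac{11}2$, then $x\le-4$ and $|v|\le1$. Use $(-8,-2g_3)$.
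- If $|g_1|\le\frac{13}2$, then $|x|<8$ and $|v|\le9$. Use $(\operatorname{cl}_8(2g_2),\,2(g_2^+-g_3))$.

Linear interpolation in $g_1$ on the overlaps gives one continuous function of $g$ with the same error. By (F3), a network $H$ approximates it within $\frac12$ on the cube. The block
$$(x,u,v)\mapsto(2x,0,2v)+(0,H(g))$$
then preserves admissibility. For $|x|\le1$ the state $(x,0,0)$ is admissible. Apply the block $n$ times and output $2^{-n}v$. $\square$

**Lemma 3.3.** *Let $a$ be as in Lemma 3.2, and let $R\ge2$ and $\delta\in(0,1]$. A ReLU circuit with $d$ inputs, $n\ge1$ gates, and coefficients in $[-R,R]$ can be approximated within $\delta$ on $[-R,R]^d$ by an $a$-circuit with at most $C_an^2\log_2((n+d+1)R/\delta)$ gates.*

*Proof.* Put $A=(n+d+1)R$ and $\eta=\delta A^{-n-1}$. By induction, the argument of gate $i$ has modulus at most $A^{i+1}$. Replace each gate by a rescaled network from Lemma 3.2 with error at most $\eta$ on $[-2A^{n+1},2A^{n+1}]$. Each replacement needs at most $C_an\log_2(A/\delta)$ gates. A second induction shows that the perturbed arguments stay in this interval and that the error at gate $i$ is at most $\eta+nRA^{i-1}\eta\le A^i\eta$. The output error is at most $A^{n+1}\eta=\delta$. $\square$

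The last lemma of this section shows that a separation needs an irregular activation function. The treatment of case (A) is standard, cf. Kidger and Lyons [8]. Case (B) uses the forwarding of bits from [9, Remark 1].

**Lemma 3.4.** *Let $a$ be continuous. Suppose that (A) $a$ has a finite nonzero derivative at some point, or (B) $a$ has distinct finite limits at $\pm\infty$. Let $\kappa,\varepsilon>0$, let $f$ be $\kappa$-Lipschitz on $[0,1]^d$, and let a ResNet of complexity $n$ approximate $f$ uniformly within $\varepsilon$. Then some FNN with at most $(n+1)(n+d\lceil\kappa/\varepsilon\rceil)$ hidden neurons has $L^1$-error at most $3\varepsilon$.*

*Proof.* View the ResNet as a circuit with $n$ gates, and use $n+1$ hidden layers. Layer $l$ recomputes gates $1,\dots,l-1$ from layer $l-1$. In this way only the input has to be carried forward.

In case (A), with $a'(t_0)\ne0$, carry each coordinate by $t\mapsto(a(t_0+\gamma t)-a(t_0))/(\gamma a'(t_0))$. As $\gamma\downarrow0$ the FNN converges uniformly on the cube to the ResNet.

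In case (B) let $\bar a$ be the affine image of $a$ with limits 0 at $-\infty$ and 1 at $+\infty$, and let $q=\lceil\kappa/\varepsilon\rceil$. The first layer computes $\bar a((x_i-j/q)/\gamma)$ for $i\le d$ and $1\le j\le q$. Later layers copy these values by $t\mapsto\bar a((t-\frac12)/\gamma)$. Their average over $j$ serves as the input $x_i$. As $\gamma\downarrow0$ the output converges boundedly and almost everywhere to the value of the ResNet at $\lfloor qx\rfloor/q$. This value is within $2\varepsilon$ of $f(x)$. $\square$

## 4 ResNet and FNN approximations for Kolmogorov PDEs

We divide the unit cube into $d^d$ subcubes and assign to each a sign read from the activation function. A cutoff makes the resulting initial value Lipschitz continuous.

**Setting 4.1.** Let $a$ be the activation function of a seed $\sigma$. For $d\ge4$ let $\mathcal S_d=\{0,\dots,d-1\}^d$, and for $s\in\mathbb R^d$ and $v\in\mathbb R$ put
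$$\mu_d(s)=\frac{r_d}2+r_{d-1}\Big(\frac12+\sum_{l=1}^dd^{l-1}s_l\Big),\qquad g_d(v)=(-1)^{\lfloor v\rfloor}\min\{1,2d|v|_{\mathbb T}\}.$$
Let $\varphi_d$ be the least element of $\{0,\frac1d,\dots,\frac{d-1}d\}$ for which the numbers
$$c_s=g_d\Big(\frac{a(\mu_d(s))}{2h_d}+\varphi_d\Big),\qquad s\in\mathcal S_d,$$
satisfy $|c_s|=1$ for all but at most $d^{d-1}$ indices $s$. Such an element exists, because each $s$ is exceptional for at most one of the $d$ choices.

Let $\omega_d\colon\mathbb R\to[0,1]$ vanish outside $[0,d]$. For $0\le j<d$, let it interpolate linearly the values $0,1,1,0,0$ at the points
$$j,\quad j+d^{-2},\quad j+1-2d^{-2},\quad j+1-d^{-2},\quad j+1.$$
Put $\Omega_d(x)=\min_l\omega_d(dx_l)$. Define $f_d(x)=\operatorname{cl}_{\Omega_d(x)}(c_{\lfloor dx\rfloor})$ on $[0,1)^d$ and $f_d=0$ elsewhere. Let $u_d$ be the bounded solution of
$$\partial_tu_d=d^{-8}\Delta u_d,\qquad u_d(0,\cdot)=f_d .$$

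For a standard normal vector $Z$ in $\mathbb R^d$ we have
$$u_d(1,x)=\mathbb E f_d(x+\sqrt2\,d^{-4}Z). \tag{4.1}$$
The function $f_d$ is $d^3$-Lipschitz on each subcube and vanishes on the boundaries of the subcubes. Hence $f_d$ and the smooth function $u_d(1,\cdot)$ are $d^3$-Lipschitz on $\mathbb R^d$, with values in $[-1,1]$.

The separation announced in the introduction reads as follows.

**Proposition 4.2.** *Assume Setting 4.1. For almost every seed, $a$ is a continuous activation function with both of the following properties.*

*(a) There are $c>0$ and ResNets $\psi_{d,\varepsilon}$, $d\ge4$, $\varepsilon\in(0,1]$, such that*
$$\mathscr P(\psi_{d,\varepsilon})\le cd^c\varepsilon^{-c}\qquad\text{and}\qquad\sup_{x\in[0,1]^d}\big|u_d(1,x)-(\mathscr R_a\psi_{d,\varepsilon})(x)\big|\le\varepsilon .$$

*(b) With the infimum taken over all FNNs from $\mathbb R^d$ to $\mathbb R$ with at most $2^d$ hidden neurons,*
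$$\lim_{d\to\infty}\ \inf_{\mathcal H(\theta)\le2^d}\int_{[0,1]^d}\big|u_d(1,x)-(\mathcal R_a\theta)(x)\big|\,dx=1 .$$

Since $\mathcal H(\theta)\le\mathcal P(\theta)$, part (b) shows that every fixed accuracy below 1, in any $L^p$-norm with $p\ge1$, eventually requires more than $2^d$ parameters.

*Proof.* We divide the proof into five steps.

i) We construct the ResNets.

ii) We identify the $c_s$ with a table of independent signs stored in a sparse set of cells.

iii) We show that a component of a digital layer uses at most one bit of this table.

iv) We count the functions which can be computed under that restriction.

v) We deduce (b) from Corollary 2.9.

**Step i):** Let the seed be generic. Define
$$\beta_d(t)=\sum_{j=1}^{d-1}\min\{1,(d^2(t-j)+1)^+\},\qquad P_d(x)=\mu_d\big(\beta_d(dx_1),\dots,\beta_d(dx_d)\big).$$
We have $\beta_d=j$ on $[j,j+1-d^{-2}]$ for $0\le j<d$. Thus $P_d(x)=\mu_d(\lfloor dx\rfloor)$ wherever $\Omega_d(x)>0$. Consequently, on all of $\mathbb R^d$,
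$$f_d(x)=\Phi_d\big(x,a(P_d(x))\big),\qquad\Phi_d(x,v)=\operatorname{cl}_{\Omega_d(x)}\Big(g_d\Big(\frac v{2h_d}+\varphi_d\Big)\Big).$$
The function $P_d$, and the function $\Phi_d$ restricted to $|v|\le1$, are realized by ReLU circuits with at most $d^C$ gates and coefficients of modulus at most $d^C$. Moreover, $\Phi_d$ is $d^3$-Lipschitz in $v$.

Let $\delta=\varepsilon/4$, $R\ge2$, and $k=\lceil28d^3/\delta\rceil$. Use Lemma 3.3 to approximate $P_d$ within $r_k=2^{-k^4}$ and $\Phi_d$ within $\delta/2$, for $\|x\|_\infty\le R$ and $|v|\le1$. Connect the two circuits by one gate. By Lemma 2.3, the total error is at most $14d^3/k+\delta/2\le\delta$. Since $\log_2(1/r_k)=k^4$, we obtain an $a$-circuit with at most $C_a(dR/\delta)^C$ gates which approximates $f_d$ within $\delta$ on $[-R,R]^d$.

Next replace the expectation in (4.1) by an average over $m=\lceil Cd^2\delta^{-3}\rceil$ independent samples $Z^1,\dots,Z^m$. Take a $\delta d^{-3}$-net of $[0,1]^d$ with at most $(2d^3/\delta)^d$ points. By (F1), with probability at least $\frac34$ the sampling error is at most $\delta$ on the net, and hence at most $3\delta$ on the cube. With probability at least $\frac34$ we also have $\max_j\|Z^j\|_\infty\le4md$.

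Fix samples with both properties and take $R=1+6md$. Averaging the $m$ shifted copies of the circuit for $f_d$ gives an $a$-circuit of polynomial size with error at most $4\delta=\varepsilon$. Its conversion into a ResNet proves (a).

**Step ii):** Since $d^dr_{d-1}\le1$, the points $\mu_d(s)$, $s\in\mathcal S_d$, are the midpoints of distinct free $d$-cells $I_s$. We call $(\sigma_s)_s=(\sigma(I_s))_s$ the *table*. Keep all other signs of the seed fixed.

The function $\chi_d$ depends on $\sigma_s$ only on $I_s$. Hence the jumps of $a_d$ depend on $\sigma_s$ only at the endpoints of $I_s$. A change in a jump of $a_{k-1}$ can alter $\chi_k$ only on the two adjacent $k$-cells. By induction, for $k>d$, both $\chi_k$ and the jumps of $a_k$ depend on $\sigma_s$ only within distance $r_{d+1}+\dots+r_k<r_d/2$ of those endpoints. This has two consequences.

First, $a(\mu_d(s))-h_d\sigma_s$ does not depend on the table. Flipping $\sigma_s$ thus changes $a(\mu_d(s))/(2h_d)$ by $\pm1$. As $g_d(v+1)=-g_d(v)$, the number $\varphi_d$ does not depend on the table, and
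$$c_s=\gamma_s\sigma_s,\qquad\text{where }\gamma_s\in[-1,1]\text{ does not depend on the table}. \tag{4.2}$$

Second, fix the resolution $M=2^{100d}$. Let $a_M^{+}$ and $a_M^{-}$ be the versions of $a_M$ obtained by setting the entire table to $+1$ and to $-1$, respectively. Consider the disjoint sets $U_s=\{t:|t-\mu_d(s)|_{\mathbb T}\le r_d\}$. Then
$$a_M=a_M^{\sigma_s}\ \text{ on }U_s,\qquad a_M=a_M^+=a_M^-\ \text{ outside }\textstyle\bigcup_sU_s. \tag{4.3}$$

**Step iii):** We claim that for every $g(x)=\langle w,x\rangle+b$ there is a sign $\tau$ such that every sum $X$ of a signal and a noise satisfies
$$\mathbb P\big(a_M(g(X))\ne a_M^\tau(g(X))\big)\le8M^32^{-d^3/10}. \tag{4.4}$$

Suppose first that $\|w\|_\infty\ge\sqrt{r_dr_{d-1}}$. Apply Lemma 2.7 i) to $g-\mu_d(0)$ with $\lambda=r_{d-1}$, $t=r_d$, and $\vartheta=2^{-d^3/2}$. It shows that $g(X)\in\bigcup_sU_s$ has probability at most $3M2^{-d^3/10}$. By (4.3), either sign works.

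Otherwise Markov's inequality gives
$$\mathbb P\big(|g(X)-b|>r_{d-1}/4\big)\le8M^32^{-d^3/2}.$$
The interval of radius $r_{d-1}/4$ around $b$ meets at most one $U_s$. Take $\tau=\sigma_s$ if it meets $U_s$, and take any sign if it meets none. This proves (4.4).

**Step iv):** Let $\mathcal G_d$ be the class of all functions $G\colon\mathcal S_d\to\{-1,1\}$ of the form $G(s)=\operatorname{sgn}\Lambda(y_L)$, with $\Lambda$ affine, $L\le2^d$, and $y_0=s$. Here $y_1,\dots,y_L$ have at most $2^d$ coordinates in total, and each coordinate of $y_l$ is either $0$ or of the form
$$a_M^{\pm}(\langle w,y_{l-1}\rangle+b)/h_M .$$
All $y_l$ are signals, and the class $\mathcal G_d$ does not depend on the table.

Signals are integer vectors and $a_M^\pm$ is periodic. We may therefore assume that $b$ and the entries of $w$ lie in $[0,1)$. There are at most $(2M^2+1)^M$ signals $y$ of a given dimension, and $\langle w,y\rangle+b\in[-M^3,M^3+1)$. The $M$-cells of all these numbers are thus determined by the membership of $(w,b)$ in at most $2^{CM^4}$ half-spaces.

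By (F2), each coordinate can be chosen in at most $2^{CM^5}$ ways as a function on signals. The same bound holds for the final sign. Summing over the at most $(M+1)^{M+1}$ architectures gives
$$|\mathcal G_d|\le2^{CM^6}=2^{C\,2^{600d}}.$$

Condition on all signs outside the table. By (4.2) and (F1), the inequality
$$\max_{G\in\mathcal G_d}\ d^{-d}\sum_{s\in\mathcal S_d}c_sG(s)\le\frac1d \tag{4.5}$$
fails with probability at most $2^{C\,2^{600d}}\exp(-d^{d-2}/2)$. This is summable in $d$. Together with Lemma 2.5, it follows that almost every seed is generic and satisfies (4.5) for all large $d$. Fix such a seed.

**Step v):** Let $d$ be large, let $\mathcal H(\theta)\le2^d=M^{1/100}$, and let $\alpha\in[-1,1]$. Write $F=\mathcal R_a\theta$ and $\bar c(x)=c_{\lfloor dx\rfloor}$. A vector $\zeta_0$ uniformly distributed on $[0,1)^d$ is a noise, and each $s\in\mathcal S_d$ is a signal.

Apply Corollary 2.9 to the FNN $x\mapsto F(x/d)-\alpha$, with $y_0=s$. In each nonzero component of the digital layers, replace $a_M$ by the function $a_M^\tau$ from Step iii). These replacements do not depend on $s$. We apply (4.4) conditionally on the preceding signal and take a union bound. For each $s$, the output then changes with probability at most $2^d\cdot8M^32^{-d^3/10}$.

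For fixed values of $\zeta_0,\dots,\zeta_L$, the noises can be absorbed into the biases. The sign of the modified output, as a function of $s$, then belongs to $\mathcal G_d$. Using (4.5) and averaging over the noises, we obtain
$$\int_{[0,1)^d}\bar c\,\operatorname{sgn}(F-\alpha)\,dx\le\eta_d:=\frac1d+2M^{-1/20}+2^{d+4}M^32^{-d^3/10}.$$
Note that $\eta_d\to0$.

Now $\operatorname{cl}_1(F)=\frac12\int_{-1}^1\operatorname{sgn}(F-\alpha)\,d\alpha$. Since $|\bar c|\le1$, we also have
$$|\bar c-F|\ge|\bar c-\operatorname{cl}_1(F)|\ge\bar c^{\,2}-\bar c\operatorname{cl}_1(F).$$
By the choice of $\varphi_d$, it follows that
$$\int_{[0,1)^d}|\bar c-F|\,dx\ge1-\frac1d-\eta_d. \tag{4.6}$$

Finally, $f_d(x+\sqrt2\,d^{-4}Z)=\bar c(x)$ whenever $|dx_l|_{\mathbb T}\ge3d^{-2}$ and $\sqrt2\,|Z_l|\le d$ for all $l$. For $x$ uniform on the cube, these conditions fail with probability at most $6/d+2/d$. Hence (4.1) gives
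$$\int_{[0,1)^d}|u_d(1,\cdot)-\bar c|\,dx\le\frac{16}d.$$
By (4.6), the infimum in (b) is at least $1-17/d-\eta_d$. The zero network shows that it is at most 1. This proves (b). $\square$

The same activation function also yields an exponential gap in the accuracy for an explicit function of one variable. By Lemma 3.2, ResNets approximate $x^+$ on $[-1,1]$ with $O(\log(1/\varepsilon))$ parameters. FNNs need a power of $1/\varepsilon$, even in $L^1$.

**Corollary 4.3.** *For every generic seed there is $c>0$ such that every FNN $\theta$ from $\mathbb R$ to $\mathbb R$ with at most $N\in\mathbb N$ hidden neurons satisfies*
$$\int_{-1}^1\big|x^+-(\mathcal R_a\theta)(x)\big|\,dx\ge cN^{-800}.$$

*Proof.* Take $M=\max\{M_0,N^{100}\}$, where $M_0$ is large enough for Corollary 2.9 and satisfies $M_0^{-1/20}\le0.01$. Let $x=2\zeta_0-1$ with $\zeta_0$ uniform on $[0,1]$. By Corollary 2.9, the output is within total variation $0.01$ of $Y=\langle w,y_L+\zeta_L\rangle+b$, for some $w$ and $b$.

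Suppose that the mean error is at most $t/100$, where $0<t\le1/(70M^3)$. Markov's inequality gives $\mathbb P(|Y|\le t)\ge0.48$ and $\mathbb P(Y\ge\frac38)\ge0.23$. On one of these two events we have $|Y-b|\ge\frac18$. Therefore $2M^3\|w\|_\infty\ge0.23/8$, so that $\|w\|_\infty\ge1/(70M^3)$. Lemma 2.7 i), applied conditionally on $y_L$ with $\lambda=1$, now gives $0.48\le3M(70M^3t)^{1/5}$. Hence $t\ge M^{-8}/C$, which proves the claim. $\square$

## 5 Conclusion

We have shown that, over the class of continuous activation functions considered in [2], ResNets and FNNs differ in which bounded, polynomially Lipschitz families they approximate without the CoD. In particular, no procedure can remove the shortcuts at polynomial cost for all continuous activation functions, even if it may change all weights and incur a constant $L^1$-error.

The example has two limitations. First, the activation function is far from those used in practice, as Lemma 3.4 shows it must be. Second, the difficulty for FNNs is already present in the initial values, and the diffusion is weak enough to preserve it. Our equations therefore do not satisfy the hypothesis of [2, Proposition 4.2] that small FNNs approximate the data. For heat equations no example could satisfy it, since a Monte Carlo average of translates of one FNN is again an FNN of polynomial size (cf. [2, Lemma 2.9]).

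We have not optimized the exponents. The modulus of continuity provided by Lemma 2.3 is only of order $(\log(1/r))^{-1/4}$, and we do not know whether a Hölder continuous activation function can produce the same separation.

## References

[1] Ackermann, J., Jentzen, A., Kruse, T., Kuckuck, B., and Padgett, J. L. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for Kolmogorov partial differential equations with Lipschitz nonlinearities in the $L^p$-sense. *arXiv:2309.13722* (2023).

[2] Baggenstos, J., and Salimova, D. Approximation properties of Residual Neural Networks for Kolmogorov PDEs. *arXiv:2111.00215* (2021).

[3] Gonon, L., Graeber, R., and Jentzen, A. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality. *arXiv:2301.08284* (2023).

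[4] Grohs, P., Ibragimov, S., Jentzen, A., and Koppensteiner, S. Lower bounds for artificial neural network approximations: A proof that shallow neural networks fail to overcome the curse of dimensionality. *arXiv:2103.04488* (2021).

[5] He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. In *Proc. CVPR* (2016), 770–778.

[6] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58* (1963), 13–30.

[7] Jentzen, A., Salimova, D., and Welti, T. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci. 19* (2021), 1167–1205.

[8] Kidger, P., and Lyons, T. Universal approximation with deep narrow networks. In *Proc. COLT* (2020). arXiv:1905.08539.

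[9] Kong, I., Chen, J., Langer, S., and Schmidt-Hieber, J. On the expressivity of deep Heaviside networks. *arXiv:2505.00110* (2025).

[10] Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks 6* (1993), 861–867.

[11] Lin, H., and Jegelka, S. ResNet with one-neuron hidden layers is a universal approximator. *arXiv:1806.10909* (2018).

[12] Maass, W., and Orponen, P. On the effect of analog noise in discrete-time analog computations. *Neural Comput. 10* (1998), 1071–1095.

[13] Maiorov, V., and Pinkus, A. Lower bounds for approximation by MLP neural networks. *Neurocomputing 25* (1999), 81–91.

[14] Mijoski, A., and Karbevski, M. Can an MLP absorb its own skip connection exactly? *arXiv:2604.23705* (2026).

[15] Mukhammadiev, I., and Salimova, D. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. *arXiv:2609.03626* (2026).

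[16] Schalkwijk, J. P. M., and Kailath, T. A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint. *IEEE Trans. Inform. Theory 12* (1966), 172–182.

[17] Vardi, G., Reichman, D., Pitassi, T., and Shamir, O. Size and depth separation in approximating benign functions with neural networks. *arXiv:2102.00314* (2021).

[18] Yao, A. C. Theory and applications of trapdoor functions. In *Proc. FOCS* (1982), 80–91.
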